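\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tot}{tot}
\DeclareMathOperator{\sm}{softmax}

\title{A Short Proof of Convergence of the Approximate Newton Method\\ for Two Layer Nonlinear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The softmax unit of large language models has inspired a family of regression problems. Li, Song, Wang and Yin studied one with two layers, a softmax followed by a Lipschitz activation. Their main theorem says that an approximate Newton method, started at a small distance $r_0$ from the regularized optimum, reaches accuracy $\epsilon$ in $O(\log(r_0/\epsilon))$ iterations of roughly $\nnz(C)+d^\omega$ operations each, where $C$ is the input and $d$ is the model size. Their proof splits the Hessian into twelve matrices, bounds each one, and then estimates its Lipschitz constant.

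We give a proof with no second derivatives. It consists of one Lipschitz estimate for the gradient, one inner product and a standard subspace embedding. It also shows that convergence is global and that a single sketch serves all iterations. The printed statement needs three clarifications, and we show by counterexamples that it is false without any one of them.
\end{abstract}

\section{Introduction}

Attention in large language models is built on the map $\sm(z):=\langle \exp(z),{\bf 1}_n\rangle^{-1}\exp(z)$. To study its optimization in isolation, \cite{dls23} introduced softmax regression, the problem of minimizing $\|\sm(Ax)-b\|_2^2$. A ReLU layer was placed before the softmax in \cite{dsx23}. Li, Song, Wang and Yin \cite{lswy23} placed a general activation after it.

\begin{definition}[Two-layer regression \cite{lswy23}]\label{def:problem}
Given $A_1\in\R^{n\times d}$, $A_2\in\R^{m\times n}$, $b\in\R^m$, $W=\diag(w)\in\R^{n\times n}$ and an entrywise activation $h$, put
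\begin{align*}
L(x):=\tfrac12\|h(A_2\sm(A_1x))-b\|_2^2,\qquad L_{\tot}(x):=L(x)+\tfrac12\|WA_1x\|_2^2 .
\end{align*}
The task is to approximate the minimizer $x^*$ of $L_{\tot}$.
\end{definition}

\subsection{Our Motivations and Results}

The main result of \cite{lswy23}, Theorem 7.1 there, is derived from the local theory of Newton's method, and most of its proof concerns the Hessian of $L$. But the theorem assumes that the weights $w_i$ are large. They are so large that $L_{\tot}$ is a small perturbation of its quadratic part, and the Newton step for that quadratic is a contraction on all of $\R^d$. This gives the following result.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:informal}
Under the assumptions used in \cite{lswy23}, a randomized approximate Newton method outputs $\wt x$ with $\Pr[\|\wt x-x^*\|_2\le\epsilon]\ge1-\delta$ after $O(\log(\|x_0-x^*\|_2/\epsilon))$ iterations. The first costs $O((\nnz(C)+d^\omega)\log(1/\delta))$ and each later one costs $O(\nnz(C)+d^2)$.
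\end{theorem}

Write $r_0:=\|x_0-x^*\|_2$. Taken literally, \cite[Theorem 7.1]{lswy23} is false, and we read it with three clarifications.
\begin{itemize}
\item The point $x^*$ minimizes $L_{\tot}$, as the abstract of \cite{lswy23} says. The printed theorem has $L$, for which it fails (Lemma~\ref{lem:even}, Part 1).
\item We state the normalization $\max\{1,\|b\|_2\}\le12R_h$, where $R_h$ bounds the activation. The original proof uses it tacitly: Lemma D.2 there takes $\|b\|_2\le1$ to bound the residual, and Lemma D.1 takes $12R_h\ge1$. The theorem can fail when $\|b\|_2=100R_h$ (Lemma~\ref{lem:even}, Part 2).
\item The bound $O(\log(r_0/\epsilon))$ is asymptotic in $\epsilon$. We prove it with an absolute constant for all $\epsilon\le r_0^2$. For every $\epsilon$ we prove it up to an additive term independent of $\epsilon$, and we also prove the bound $O(\log(1/\epsilon))$ from the abstract of \cite{lswy23} with an absolute constant. No algorithm that accesses $h$ by evaluation attains $O(\log(r_0/\epsilon))$ with an absolute constant all the way up to $\epsilon=r_0/2$ (Lemma~\ref{lem:lower}).
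\end{itemize}

\paragraph{Roadmap.}
Section~\ref{sec:related} credits earlier work and Section~\ref{sec:prelim} lists the assumptions. Section~\ref{sec:gradient} proves the gradient estimate, Section~\ref{sec:newton} the contraction, and Section~\ref{sec:main} the main theorem. Section~\ref{sec:conclusion} concludes. The counterexamples are in Appendix~\ref{sec:counter}, and the proof does not use them.

\section{Related Work}\label{sec:related}

\paragraph{Softmax regression.}
The proof in \cite{lswy23} follows the plan of \cite{lsz23,dls23}: show that the Hessian is positive definite and Lipschitz, then apply a local shrinking lemma. We know of no other proof of the two-layer theorem. The observation that large weights make $A_1^\top W^2A_1$ a spectral approximation of the Hessian appears in \cite{dls23} and in \cite[Lemma D.3]{lswy23}, where it is deduced from the Hessian formula. We take this choice of matrix from them, but use none of their lemmas. That softmax is $1/2$-Lipschitz is well known; see \cite{rsl+20}.

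\paragraph{Sketching and Newton methods.}
Our contraction argument is the one for the iterative Hessian sketch of Pilanci and Wainwright \cite{pw16}, with one extra term for the nonlinear loss. That method is interpreted as preconditioning in \cite{wlm+17} and extended to nonconvex regularizers in \cite{yl23}. Karimireddy, Stich and Jaggi \cite{ksj18} showed that multiplicative control of the Hessian can replace Lipschitz continuity and gives global linear convergence. Our contribution is to show that a first-order estimate brings the two-layer problem within reach of these ideas, at the weight threshold of \cite{lswy23}. Apart from fast matrix arithmetic, the only result we import is the sparse subspace embedding of \cite{nn13,c16}. It replaces the sampling routine imported by \cite{lswy23} and matters only for the running time.

\section{Preliminary}\label{sec:prelim}

\paragraph{Notations.}
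We write $\|\cdot\|$ for the spectral norm, $\circ$ for the entrywise product and $\log$ for the natural logarithm. In \cite{lswy23}, $C$ is described only as the input, so we let $\nnz(C):=\nnz(A_1)+\nnz(A_2)+n+m$ be the input size. Arithmetic operations and scalar evaluations of $\exp$, $h$ and $h'$ have unit cost. As usual, $\omega$ is any fixed number above the infimum of the matrix multiplication exponents, for instance $2.373$ \cite{aw21}.

\subsection{Definition}

\begin{definition}\label{def:functions}
For $p\in\R^n$ let $J(p):=\diag(p)-pp^\top$. For $x\in\R^d$ let
\begin{align*}
f(x)&:=\sm(A_1x), & c(x)&:=h(A_2f(x))-b, & a(x)&:=h'(A_2f(x)),\\
q(x)&:=A_2^\top(a(x)\circ c(x)), & v(x)&:=J(f(x))\,q(x).
\end{align*}
\end{definition}

The next definition collects conditions from Lemma 5.1, Theorem 7.1 and Lemma E.2 of \cite{lswy23}, together with the normalization of $b$.

\begin{definition}[Standing assumptions]\label{def:assume}
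There are $R\ge4$, $R_h>0$, $L_h\ge0$ and $l>0$ such that
\begin{itemize}
\item $\|A_1\|,\|A_2\|\le R$, and $A_1$ has full column rank;
\item $h$ and $h'$ are $L_h$-Lipschitz;
\item $\|h(A_2f(x))\|_2\le R_h$ and $\|a(x)\|_2\le R_h$ for all $x$, and $\|b\|_2\le12R_h$;
\item $w_{\min}^2:=\min_i w_i^2\ge12R_hL_hR(R+R_h)+l/\sigma_{\min}(A_1)^2$.
\end{itemize}
\end{definition}

\subsection{Regularization}

We measure errors in the norm defined by the regularizer. Let $P:=A_1^\top W^2A_1$ and $\|x\|_P:=\|WA_1x\|_2$, and let $\kappa$ be the condition number of $WA_1$. The condition on the weights gives
\begin{align}\label{eq:weights}
w_{\min}^2\ge12R^2R_hL_h
\qquad\text{and}\qquad
\|x\|_P\ge w_{\min}\|A_1x\|_2\ge\sqrt l\,\|x\|_2 .
\end{align}

\section{Gradient}\label{sec:gradient}

The Jacobian of softmax at $z$ is the symmetric matrix $J(\sm(z))$. By the chain rule,
\begin{align}\label{eq:gradient}
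\nabla L_{\tot}(x)=Px+A_1^\top v(x).
\end{align}
This section shows that the second term varies more slowly than the first.

\begin{fact}\label{fac:J}
For probability vectors $p,p'$, we have $\|J(p)\|\le\frac12$ and $\|J(p)-J(p')\|\le3\|p-p'\|_2$. In particular, softmax is $\frac12$-Lipschitz.
\end{fact}
\begin{proof}
The absolute values in row $i$ of the symmetric matrix $J(p)$ sum to $2p_i(1-p_i)\le\frac12$. For the second bound, write $J(p)-J(p')=\diag(p-p')-(p-p')p^\top-p'(p-p')^\top$.
\end{proof}

\begin{lemma}\label{lem:v}
Under Definition~\ref{def:assume}, all $x,y\in\R^d$ satisfy
\begin{itemize}
\item Part 1. $\|v(y)\|_2\le6.5RR_hL_h$.
\item Part 2. $\|v(x)-v(y)\|_2\le0.7\,w_{\min}^2\|A_1(x-y)\|_2$.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf Proof of Part 1.}
Since $\|a(y)\|_\infty\le L_h$ and $\|c(y)\|_2\le13R_h$, we have $\|q(y)\|_2\le13RR_hL_h$. Now apply Fact~\ref{fac:J}.

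{\bf Proof of Part 2.}
Let $\Delta:=\|f(x)-f(y)\|_2$. Both $\|c(x)-c(y)\|_2$ and $\|a(x)-a(y)\|_2$ are at most $L_hR\Delta$, so
\begin{align*}
\|q(x)-q(y)\|_2\le R\,\big\|a(x)\circ(c(x)-c(y))+(a(x)-a(y))\circ c(y)\big\|_2\le14R^2R_hL_h\Delta .
\end{align*}
Therefore
\begin{align*}
\|v(x)-v(y)\|_2
\le&~\tfrac12\|q(x)-q(y)\|_2+3\Delta\|q(y)\|_2\\
\le&~(7R^2+39R)R_hL_h\Delta\\
\le&~8.4R^2R_hL_h\|A_1(x-y)\|_2,
\end{align*}
where the first step uses Fact~\ref{fac:J}, the second uses the two bounds on $q$, and the third uses $R\ge4$ and $\Delta\le\frac12\|A_1(x-y)\|_2$. Eq.~\eqref{eq:weights} finishes the proof, because $8.4=0.7\cdot12$.
\end{proof}

\section{Approximate Newton Method}\label{sec:newton}

Section~\ref{sub:update} shows that any good approximation of $P$ gives a contraction. Section~\ref{sub:sketch} computes one.

\subsection{Update Rule}\label{sub:update}

The continuous function $L_{\tot}(x)\ge\frac l2\|x\|_2^2$ attains its minimum at some $x^*$, and $\nabla L_{\tot}(x^*)=0$.

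\begin{lemma}[Contraction]\label{lem:contract}
Assume Definition~\ref{def:assume}, and let $\wt H$ be symmetric with $0.9P\preceq\wt H\preceq1.1P$. For every $x\in\R^d$, the point $x^+:=x-\wt H^{-1}\nabla L_{\tot}(x)$ satisfies
\begin{align*}
\|x^+-x^*\|_P\le\tfrac89\|x-x^*\|_P .
\end{align*}
In particular, $x^*$ is the only stationary point of $L_{\tot}$.
\end{lemma}
\begin{proof}
Let $e:=x-x^*$ and $e^+:=x^+-x^*$. Then
\begin{align*}
0.9\|e^+\|_P^2
\le&~\langle e^+,\wt He^+\rangle\\
=&~\langle e^+,(\wt H-P)e\rangle-\langle A_1e^+,v(x)-v(x^*)\rangle\\
\le&~0.1\|e^+\|_P\|e\|_P+0.7\,w_{\min}^2\|A_1e^+\|_2\|A_1e\|_2\\
\le&~0.8\|e^+\|_P\|e\|_P,
\end{align*}
where the first step uses $\wt H\succeq0.9P$, the second uses Eq.~\eqref{eq:gradient} at $x$ and at $x^*$, the third uses $\|P^{-1/2}(\wt H-P)P^{-1/2}\|\le0.1$ and Lemma~\ref{lem:v}, and the last uses Eq.~\eqref{eq:weights}. If $x$ is stationary, then $e^+=e$, which forces $e=0$.
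\end{proof}

\subsection{Hessian Approximation}\label{sub:sketch}

\begin{lemma}[Sparse subspace embedding \cite{c16}, with distortion $0.1$]\label{lem:cohen}
For $B>2$ and $\delta\in(0,1/2)$, there is a random sparse matrix $S$ with $n$ columns, $O(Bd\log(d/\delta))$ rows and $s=O(1+\log_B(d/\delta))$ nonzero entries per column, which can be sampled in $O(ns)$ time, with the following property. For each $Y\in\R^{n\times d}$, with probability at least $1-\delta$,
\begin{align*}
0.9\,Y^\top Y\preceq(SY)^\top(SY)\preceq1.1\,Y^\top Y .
\end{align*}
\end{lemma}

Fix $\gamma>0$ so small that $d\times d$ matrices can be multiplied in $O(d^{\omega-2\gamma})$ time, and take $B=3d^\gamma$ and $Y=WA_1$. Then $s=O(\log(1/\delta))$, so the nonzero entries of $SY$ are computed in $O(\nnz(C)\log(1/\delta))$ time. The matrix $\wt H:=(SY)^\top(SY)$ is a sum of $O(d^\gamma\log(d/\delta))$ products of $d\times d$ matrices. Forming and inverting it therefore takes $O(d^\omega\log(1/\delta))$ time.

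\section{Main Results}\label{sec:main}

\begin{algorithm}[!ht]
\caption{Approximate Newton method with one sketch.}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{SketchedNewton}{$A_1,A_2,b,w,h,z_0,T,\delta$}
\State Draw $S$ as in Section~\ref{sub:sketch} and invert $\wt H\gets(SWA_1)^\top(SWA_1)$ \Comment{Stop if singular}
\For{$t=0,\dots,T-1$}
\State $z_{t+1}\gets z_t-\wt H^{-1}A_1^\top\big(W^2A_1z_t+v(z_t)\big)$ \Comment{Eq.~\eqref{eq:gradient}}
\EndFor
\State \Return $\wt x\gets z_T$
\EndProcedure
\end{algorithmic}
\end{algorithm}

The initial condition of \cite{lswy23} is $Mr_0\le0.1l$, where, for some $\beta\in(0,0.1)$,
\begin{align*}
M:=59(R+R_h)n^2\exp(4R^2)\beta^{-4}R^5R_h^2R_fL_h,\qquad R_f:=2\beta^{-2}nR\exp(2R^2).
\end{align*}
If $r_0\le\epsilon$, then $x_0$ is already a valid output, so we assume $\epsilon<r_0$.

\begin{theorem}[Formal version of Theorem~\ref{thm:informal}]\label{thm:main}
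Assume Definition~\ref{def:assume}. Let $\epsilon,\delta\in(0,0.1)$, and let $x_0\in\R^d$ have $r_0=\|x_0-x^*\|_2>\epsilon$. Algorithm~\ref{alg:main} spends $O((\nnz(C)+d^\omega)\log(1/\delta))$ time once and $O(\nnz(C)+d^2)$ time per iteration. Its output satisfies
\begin{align*}
\Pr[\|\wt x-x^*\|_2\le\epsilon]\ge1-\delta
\end{align*}
in each of the following cases.
\begin{itemize}
\item Part 1 (any initial point). Take $z_0=x_0$ and $T=\lceil9\log(r_0/\epsilon)+9\log\kappa\rceil$. For $\epsilon\le r_0/\kappa$, this is at most $\lceil18\log(r_0/\epsilon)\rceil$.
\item Part 2 (no dependence on $\kappa$). Suppose $Mr_0\le0.1l$ and $12R_h\ge1$. Take $z_0={\bf 0}_d$ and $T=\lceil14\log(1/\epsilon)\rceil$. For $\epsilon\le r_0^2$, this is at most $\lceil28\log(r_0/\epsilon)\rceil$.
\end{itemize}
\end{theorem}
\begin{proof}
The one-time cost was computed in Section~\ref{sub:sketch}. Since $J(p)q=p\circ q-\langle p,q\rangle p$, an iteration needs $O(n+m)$ scalar operations and one product of a vector with each of $A_1$, $A_2$, $A_2^\top$, $A_1^\top$ and $\wt H^{-1}$.

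With probability at least $1-\delta$, Lemma~\ref{lem:cohen} gives $0.9P\preceq\wt H\preceq1.1P$. On this event, Lemma~\ref{lem:contract} gives
\begin{align}\label{eq:rate}
\|z_T-x^*\|_P\le\exp(-T/9)\,\|z_0-x^*\|_P .
\end{align}

{\bf Proof of Part 1.}
Eq.~\eqref{eq:rate} implies $\|z_T-x^*\|_2\le\exp(-T/9)\kappa r_0\le\epsilon$.

{\bf Proof of Part 2.}
By Eq.~\eqref{eq:gradient} and Eq.~\eqref{eq:weights}, $\|x^*\|_P^2=-\langle A_1x^*,v(x^*)\rangle\le\|x^*\|_P\|v(x^*)\|_2/w_{\min}$. Hence
\begin{align*}
\|x^*\|_P^2\le\|v(x^*)\|_2^2/w_{\min}^2\le4R_hL_h\le M\le l/\epsilon,
\end{align*}
where the second step uses Lemma~\ref{lem:v} and Eq.~\eqref{eq:weights}, the third uses $M\ge59R_h^2L_h$ and $12R_h\ge1$, and the last uses $M\epsilon\le Mr_0\le l$. Now Eq.~\eqref{eq:weights} and Eq.~\eqref{eq:rate} give $\|z_T-x^*\|_2\le\exp(-T/9)\epsilon^{-1/2}\le\epsilon$. Finally, $\epsilon\le r_0^2$ is equivalent to $1/\epsilon\le(r_0/\epsilon)^2$.
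\end{proof}

This completes the proof. The remaining comments compare it with \cite{lswy23}.

\paragraph{The original update.}
As printed, Algorithm 1 of \cite{lswy23} omits the regularizer from the gradient, has a sign error in the rest of the gradient, and passes a non-diagonal matrix to a sampler for diagonal ones. Using Eq.~\eqref{eq:gradient} and sampling from $W^2$ repairs it. Lemma~\ref{lem:contract} covers the repaired method, since $\wt H$ may change from step to step.

The argument also covers approximations of the true Hessian, when $h$ is twice differentiable and $\|b\|_2\le3R_h$. In the proof of Lemma~\ref{lem:v}, $13$ then becomes $4$ and $0.7$ becomes $0.23$, so $0.77P\preceq\nabla^2L_{\tot}\preceq1.23P$. Any $(1\pm0.01)$-approximation of this Hessian lies between $0.75P$ and $1.25P$, and the contraction factor is $(0.25+0.23)/0.75=0.64$.

\paragraph{The condition $\|x\|_2\le R$.}
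We did not use this hypothesis of \cite{lswy23}. If the bounds by $R_h$ are known only on such a ball containing $x^*$, clip the entries of $a(x)$ to $[-R_h,R_h]$ in the algorithm. This preserves $v(x^*)$ and the Lipschitz bound on $a$. The proof of Lemma~\ref{lem:v} then goes through for $y=x^*$, which is the only case we use.

\section{Conclusion}\label{sec:conclusion}

With the weights required in \cite{lswy23}, the gradient of the two-layer loss is a $0.7$-Lipschitz perturbation of the gradient of the regularizer, in the geometry that the regularizer defines. This fact alone gives uniqueness of the optimum, global linear convergence and the claimed cost per iteration. The argument depends on the weights being large and says nothing about weak regularization.

\appendix
\section{Counterexamples to the Literal Statement}\label{sec:counter}

\paragraph{Roadmap.}
Section~\ref{sub:even} treats the choice of objective and the size of $b$. Section~\ref{sub:lower} treats the range of $\epsilon$. Throughout, $\beta=0.05$ and $x_0=0$.

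\subsection{The Objective and the Target}\label{sub:even}

\begin{lemma}\label{lem:even}
The conclusion of \cite[Theorem 7.1]{lswy23} can fail under Definition~\ref{def:assume} and $Mr_0\le0.1l$ after either of these changes.
\begin{itemize}
\item Part 1. The point $x^*$ is taken to minimize $L$.
\item Part 2. The condition $\|b\|_2\le12R_h$ is replaced by $\|b\|_2\le R$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $n=2$, $d=m=1$, $A_1=(1,-1)^\top$, $A_2=(R/2,-R/2)$, $h=\cos$, $R_h=L_h=1$ and $w_1=w_2$. Then
\begin{align*}
L(x)=\tfrac12\big(\cos(\tfrac R2\tanh x)-b\big)^2,\qquad L_{\tot}(x)=L(x)+w_1^2x^2 .
\end{align*}
Both functions are even. It suffices to arrange a minimizer $x^*\ne0$ with $M|x^*|\le0.1l$. A Newton iteration then never leaves the stationary point $x_0=0$. Moreover, for $\epsilon<|x^*|$, no output is within $\epsilon$ of both minimizers $\pm x^*$, so every algorithm misses one of them with probability at least $1/2$.

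{\bf Proof of Part 1.}
Take $R=4$ and $b=0$. The minimizers of $L$ are given by $\tanh x^*=\pm\pi/4$. Choose $l$, and then $w_1$, large enough.

{\bf Proof of Part 2.}
Take $R=100$, $b=-100$ and $l=1$, and put $K:=101\cdot50^2/2=126250$. The weight condition is $w_1^2\ge121200.5$, so we may let $w_1^2$ increase to $K$. Since $L''(0)=-2K$, the origin does not minimize $L_{\tot}$ when $w_1^2<K$. Also,
\begin{align*}
L(x)-L(0)\ge101(\cos(50\tanh x)-1)\ge-K\tanh^2x .
\end{align*}
Every minimizer thus has $(\tanh(x^*)/x^*)^2\ge w_1^2/K$, which forces $x^*\to0$ as $w_1^2\to K$.
\end{proof}

\subsection{The Range of the Accuracy Parameter}\label{sub:lower}

The shrinking lemma \cite[Lemma 6.6]{lswy23} asserts that every step contracts the Euclidean error. This fails already for a quadratic with Hessian $\diag(1,\eta^2)$. Adding $0.01\eta$ to both off-diagonal entries gives a $(1\pm0.01)$-approximation whose Newton step sends the error $(1,0)$ to a vector of norm at least $0.01/\eta$. The next lemma shows that no other method can halve the error in a bounded number of evaluations either.

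\begin{lemma}\label{lem:lower}
Fix $n=3$, $d=m=2$, $R=4$, $R_h=2$, $L_h=5$ and $b=0$. For each $N\ge1$, there is a finite family of instances with the following properties.
\begin{itemize}
\item They differ only in the smooth activation $h$, and they share one value of $r_0<0.1$.
\item They satisfy Definition~\ref{def:assume} and $Mr_0\le0.1l$.
\item Every randomized algorithm that evaluates $h$ and its derivatives at no more than $N$ points has $\Pr[\|\wt x-x^*\|_2\le r_0/2]\le0.6$ on one of them.
\end{itemize}
\end{lemma}
\begin{proof}
{\bf The instances.}
For $\eta\in(0,1/2)$ chosen below, let $A_1x=(x_1,\eta x_2,-\eta x_2)$, $A_2p=(p_1,-p_2)$, $w_i^2=2881$ and $l=2\eta^2$. Let $h=\sqrt{1+2\psi}$, where $\psi$ is smooth, $|\psi|\le1/4$ and $|\psi'|,|\psi''|\le1$. Then $|h|,|h'|\le\sqrt2$ and $|h''|\le3\sqrt2$, so Definition~\ref{def:assume} holds. In the variable $u=(x_1,\eta x_2)$,
\begin{align*}
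L_{\tot}=1+\psi(y_1(u))+\psi(y_2(u))+\tfrac{2881}2(u_1^2+2u_2^2),\qquad y(u):=A_2\sm(u_1,u_2,-u_2).
\end{align*}
The map $y$ is $1$-Lipschitz, $y(0)=(1/3,-1/3)$, and its Jacobian $Dy(0)$ has rows $(2/9,0)$ and $(1/9,-1/3)$. Fix a closed disc $U$ around $0$ on which $Dy$ is invertible and $\partial y_i/\partial u_1\ge1/10$ for $i=1,2$. The map $\Lambda(u):=-2881\,Dy(u)^{-\top}(u_1,2u_2)^\top$ is Lipschitz on $U$, say with constant $\lambda$. If $u\in U$ and $\psi'(y_i(u))=\Lambda_i(u)$ for $i=1,2$, then $u$ is stationary, so it is the minimizer by Lemma~\ref{lem:contract}.

{\bf Moving the minimizer.}
Fix a smooth $\chi$ with compact support in $(-1,1)$ and $\chi(t)=t$ for $|t|\le1/2$. Fix $\theta\in(0,1/4]$ with $\theta\lambda\|\chi''\|_\infty\le1$. The \emph{window} of $(u,\rho)$ is the union of the two open intervals of radius $\rho$ around $y_1(u)$ and $y_2(u)$; these will always be disjoint. Say that $\psi$ \emph{fits} $(u,\rho)$ if it is affine with slope $\Lambda_i(u)$ on the $i$-th interval. In that case, for $u'\in U$ with $\|u'-u\|_2\le\theta\rho$, the function
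\begin{align*}
\psi(t)+\sum_{i=1}^2(\Lambda_i(u')-\Lambda_i(u))\,\rho\,\chi\big((t-y_i(u))/\rho\big)
\end{align*}
fits $(u',\theta\rho/20)$, whose window lies inside the old one. Its second derivative is at most $1$ in absolute value on the old window. Elsewhere it agrees with $\psi$, as do all its derivatives. We call this operation \emph{moving to $u'$}.

{\bf The family.}
Choose $k$ with $N(k+1)^N\le0.2\cdot2^k$. For $\rho_0\in(0,0.1]$, put $\rho_j:=(\theta/20)^j\rho_0$, $r_0:=3\theta\rho_0$ and $\eta:=(\theta/20)^k/3$. Build a binary tree of depth $k$ in which each node of depth $j$ carries a point $u$ and a function fitting $(u,\rho_j)$. The root has $u=0$ and $\psi=0$. The two children of a node are obtained by moving to $u\pm(\theta\rho_j,0)$. Their windows are disjoint, because corresponding centers are at least $\theta\rho_j/5=4\rho_{j+1}$ apart.

Each leaf has $u=(\xi,0)$ with $|\xi|\le2r_0/3$. Since $\eta r_0=\theta\rho_k$, we can move once more, to $(\xi,\pm\eta\sqrt{r_0^2-\xi^2})$. The resulting $2^{k+1}$ instances form the family. The two that come from one leaf have minimizers $x^*=(\xi,\pm\sqrt{r_0^2-\xi^2})$, which have norm $r_0$ and are more than $r_0$ apart. Every $\psi$ vanishes outside the root window and has $|\psi''|\le1$, so it obeys the required bounds. Since $\eta$ does not depend on $\rho_0$, we can take $\rho_0$ so small that all points lie in $U$ and $Mr_0\le0.1l$.

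{\bf Counting.}
Fix the random choices of the algorithm, and run it for at most $N$ queries on each of the $2^k$ leaf functions. The nodes whose windows contain a query point form a path from the root, possibly empty. A leaf off this path gives the same answer as the first node on its branch that is off the path. So each query has at most $k+1$ possible answers, and at most $N(k+1)^N$ distinct points are queried over all runs. These points meet at most a fifth of the leaf windows.

For every other leaf, its two instances give the same answers and hence the same output, which is within $r_0/2$ of at most one of their minimizers. The algorithm therefore succeeds on at most a fraction $0.2+0.8/2=0.6$ of the family. Averaging over its random choices finishes the proof.
\end{proof}

\end{document}
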